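# RATE FUNCTIONS FOR RISK-SENSITIVE ORDINAL OPTIMIZATION WITHOUT LARGE DEVIATIONS THEORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the selection of the least risky among finitely many systems with independent gamma-distributed losses under a static sampling policy. The main theorem of Ahn and Kim (2023) gives the exponential decay rate of the probability of false selection when the shape parameters are known and the scale parameters are estimated. Its proof rests on a large deviation principle for M-estimators and two minimizations. We obtain the theorem by differentiating $t^a(1-t)^c$, with no probabilistic limit theorem, change of measure, or variational problem. The argument determines the error probability up to a polynomial factor at every budget. We also give short proofs of the other two theorems of that paper. The rate for estimated shapes and known scales follows by rotating the pooled sample, and the degeneracy of the nonparametric rate follows from one inequality, without the original hypothesis on ratios of tail probabilities.

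## 1 INTRODUCTION

A decision maker who compares vehicle controllers or queueing designs may care most about how often each one produces a very large loss. Such losses seldom appear in simulation output, so counting them is a poor way to rank the candidates. Ahn and Kim (2023) propose ranking by an estimated *tail parameter* instead. They reduce ten parametric families to the gamma family and allocate the budget so that the probability of false selection (PFS) decays as fast as possible. Their Theorem 2, which we regard as the main result, supplies the decay rate used for seven of these families. Their Theorem 3 serves the other three, and their Theorem 1 explains why counting large losses fails.

In this paper, we give a direct proof of Theorem 2 in its original setting of static allocations and known shapes. A false comparison between two systems is a tail event of a single beta random variable. The centered first moment of that variable over a tail has a closed form. We evaluate it at the error threshold and at the mean and take the ratio. The normalizing constant cancels, and exactly the claimed exponential remains. Both the upper and the lower bound can be read from this identity. We also reprove Theorems 1 and 3, using none of the original paper's results.

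The existing derivations that we know of pass through large deviations theory. Ahn and Kim (2023) import the principle of Joutard (2004) for M-estimators and the two-system analysis of Glynn and Juneja (2004). They then minimize over a tilting parameter and over the values of the two estimators. One can shorten this route by noting that the estimators are monotone functions of sample means. Cramér's theorem then replaces Joutard's, as in the standard derivation reviewed by Li and Wan (2026, Section 2.1), but both minimizations remain. Cramér's theorem also contains the main difficulty, the lower bound; see Cerf and Petit (2011) for a short proof of it. Related exponents appear in Gao and Gao (2016) for exponential losses, Degenne (2023) for exponential families, and Ahn and Kim (2025) for tail-index estimators. Shi et al. (2024) develop finer expansions.

Our ingredients are classical. The truncated-moment formula is the beta case of an identity that goes back to de Moivre (Diaconis and Zabell 1991). The beta upper bound that we recover is due to Dümbgen (1998, Proposition 2.1). Segura (2016) and Henzi and Dümbgen (2023) give accurate two-sided beta bounds; these retain the beta function, which must then be estimated to extract a rate. For Theorem 3, we use the familiar exponential change of measure of Cramér (1938), and the upper bound is a case of the Chernoff bound in Kaufmann et al. (2016, Appendix G.2). In the lower bound, we replace the usual limit theorem by averaging over cyclic shifts, a device known from Dvoretzky and Motzkin (1947) and Spitzer (1956). Our contribution is the way these tools are combined to prove the theorems. The rate formulas belong to Ahn and Kim (2023).

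Section 2 sets up the problem and treats the nonparametric rate. Section 3 states the two parametric results, Section 4 checks the underlying identities on small examples, and Section 5 concludes. The proofs are in Appendix A. Theorems are numbered as in Ahn and Kim (2023).

## 2 PROBLEM FORMULATION

There are $k\ge2$ systems with real-valued losses $X_1,\dots,X_k$, and all simulation outputs are independent. Let $\Delta$ be the probability simplex in $\mathbb R^k$. Given a budget $T$, a *static policy* with allocation $\alpha\in\Delta$ draws a deterministic number $n_j=n_j(T)$ of samples from system $j$, where $\sum_jn_j=T$ and $n_j/T\to\alpha_j$. We take $n_j\ge1$, so that all estimators exist, and write $n=(n_1,\dots,n_k)$. Coordinates of $\alpha$ may vanish. Throughout, $\mathrm E[Z;A]$ means $\mathrm E[Z\,\mathbb 1_A]$.

### 2.1 Degeneracy of the Nonparametric Rate

Let $p_j(\nu)=\mathrm P(X_j>\nu)$, and let $b_\nu$ minimize $p_j(\nu)$ over $j$. The rate associated with counting exceedances of $\nu$ is $\rho^{\mathtt{NP}}(\alpha;\nu)=\min_{i\ne b_\nu}\rho_i^{\mathtt{NP}}(\alpha;\nu)$. Suppressing $\nu$ on the right and writing $\lambda=\alpha_b/(\alpha_b+\alpha_i)$, its terms are

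$$\rho_i^{\mathtt{NP}}(\alpha;\nu)=-(\alpha_b+\alpha_i)\log\left((1-p_b)^{\lambda}(1-p_i)^{1-\lambda}+p_b^{\lambda}p_i^{1-\lambda}\right).\tag{1}$$

Here and below, a pairwise rate is zero when both of its weights are zero.

**Theorem 1** Whenever $\max_jp_j(\nu)<1$,

$$0\le\max_{\alpha\in\Delta}\rho^{\mathtt{NP}}(\alpha;\nu)\le-\log\Big(1-\min_{i\ne b_\nu}p_i(\nu)\Big).$$

In particular, $\max_{\alpha\in\Delta}\rho^{\mathtt{NP}}(\alpha;\nu)\to0$ as $\nu\to\infty$.

Ahn and Kim (2023) reach the same upper bound for large $\nu$ by solving a max–min problem, under the assumption $p_{b_\nu}(\nu)/\min_{i\ne b_\nu}p_i(\nu)\to0$. We keep the first step of their proof and need neither the max–min problem nor the assumption.

### 2.2 Selection with Parametric Information

From now on, $X_j\sim\mathrm{Gamma}(\kappa_j,\theta_j)$ with shape $\kappa_j>0$ and scale $\theta_j>0$. The tail parameter is either $\beta_j=\theta_j$ or $\beta_j=1/\kappa_j$. Its maximum likelihood estimator (MLE) $\beta_{j,T}$ is computed with the other gamma parameter held at its true value. This is the one-parameter MLE analyzed in equation (7) and in both parametric proofs of Ahn and Kim (2023). Let $b$ minimize $\beta_j$ over $j$, and define

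$$\mathrm{PFS}_T=\mathrm P\Big(\beta_{b,T}>\min_{i\ne b}\beta_{i,T}\Big),\qquad P_{i,T}=\mathrm P(\beta_{b,T}>\beta_{i,T}).\tag{2}$$

Our task is to show that $T^{-1}\log\mathrm{PFS}_T$ converges and to identify the limit.

## 3 RATE FUNCTIONS BASED ON TAIL PARAMETERS

### 3.1 Preliminaries

As usual, the union bound reduces the problem to pairs:

$$\max_{i\ne b}P_{i,T}\le\mathrm{PFS}_T\le(k-1)\max_{i\ne b}P_{i,T}.\tag{3}$$

Suppose that each $\rho_i$ is continuous on $[0,\infty)^k$ and homogeneous of degree one. Then $\rho_i(n)/T=\rho_i(n/T)\to\rho_i(\alpha)$, so (3) gives

$$\log P_{i,T}=-\rho_i(n)+o(T)\ \text{ for all }i\ne b\quad\Longrightarrow\quad\lim_{T\to\infty}\frac1T\log\mathrm{PFS}_T=-\min_{i\ne b}\rho_i(\alpha).\tag{4}$$

The functions (5) and (7) below have both properties, because the weighted harmonic mean $x$ is unchanged by rescaling the weights and stays in $[\beta_b,\beta_i]$.

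### 3.2 Finite-Budget Bounds and Rate Functions

**Scale parameters.** Let $I^\theta_\beta(x;\kappa)=\kappa\,(x/\beta-\log(x/\beta)-1)$. For $w\in[0,\infty)^k$ and $i\ne b$, set

$$\rho_i^\theta(w)=w_bI^\theta_{\beta_b}(x;\kappa_b)+w_iI^\theta_{\beta_i}(x;\kappa_i),\qquad x=\frac{w_b\kappa_b+w_i\kappa_i}{w_b\kappa_b/\beta_b+w_i\kappa_i/\beta_i}.\tag{5}$$

**Theorem 2** (Estimated scales) Let $X_j\sim\mathrm{Gamma}(\kappa_j,\theta_j)$ with known shapes, and let $\beta_j=\theta_j$. Under any static policy with allocation $\alpha\in\Delta$,

$$\lim_{T\to\infty}\frac1T\log\mathrm{PFS}_T=-\min_{i\ne b}\rho_i^\theta(\alpha).$$

More precisely, for every budget and every $i\ne b$, with $a=n_b\kappa_b$ and $c=n_i\kappa_i$,

$$\frac{ac}{2(a+c)^2(a+c+1)}\,e^{-\rho_i^\theta(n)}\le P_{i,T}\le e^{-\rho_i^\theta(n)}.\tag{6}$$

The limiting rate is formula (13) of Ahn and Kim (2023). The shapes may be any positive numbers and may differ across systems.

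**Shape parameters.** Let $\psi=(\log\Gamma)'$ and $I^\kappa_\beta(x)=\log\Gamma(1/\beta)-\log\Gamma(1/x)+(1/x-1/\beta)\psi(1/x)$. Set

$$\rho_i^\kappa(w)=w_bI^\kappa_{\beta_b}(x)+w_iI^\kappa_{\beta_i}(x),\qquad x=\frac{w_b+w_i}{w_b/\beta_b+w_i/\beta_i}.\tag{7}$$

**Theorem 3** (Estimated shapes) Let $X_j\sim\mathrm{Gamma}(\kappa_j,\theta_j)$ with known scales, and let $\beta_j=1/\kappa_j$. Under any static policy with allocation $\alpha\in\Delta$,

$$\lim_{T\to\infty}\frac1T\log\mathrm{PFS}_T=-\min_{i\ne b}\rho_i^\kappa(\alpha).$$

More precisely, for every budget and every $i\ne b$, with $N=n_b+n_i$ and $\delta=\kappa_b-\kappa_i\ge0$,

$$\frac1N\,e^{-\delta\sqrt{2N\psi'(\kappa_i)}}\,e^{-\rho_i^\kappa(n)}\le P_{i,T}\le e^{-\rho_i^\kappa(n)}.\tag{8}$$

The limiting rate is formula (14) of Ahn and Kim (2023).

**Other distributions.** If a known transformation turns each loss into a gamma variable, the two theorems apply to the transformed observations. This covers the families in Table 1 of Ahn and Kim (2023) whenever the transformation and the other gamma parameter are known.

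## 4 NUMERICAL EXAMPLES

Each parametric proof rests on one exact identity, (10) or (11) in the appendix. Both can be checked by hand when $n_b=n_i=1$. We use the notation of the proofs.

For scales, take $\kappa_b=\kappa_i=1$, $\beta_b=1$, and $\beta_i=2$. Then $U$ is uniform, $m=1/2$, $u=2/3$, and $e^{-\rho_i^\theta(n)}=8/9$. The left side of (10) is $\int_{2/3}^1(t-\frac12)\,dt=\frac19$, and the right side is $\frac89\cdot\frac18$.

For shapes, take unit scales, $\kappa_b=3$, and $\kappa_i=1$. The left side of (11) is $\mathrm P(X_i>X_b)=\mathrm E[e^{-X_b}]=1/8$. Under $\mathrm Q$, the ratio $V=X_b/(X_b+X_i)$ has density $6v(1-v)$, and $e^{-\delta S}=V/(1-V)$. Since $e^{-J}=1/2$, the right side is $\frac12\int_0^{1/2}6v^2\,dv=\frac18$.

## 5 CONCLUDING REMARKS

For gamma losses with one estimated parameter and static sampling, the rate functions of risk-sensitive ordinal optimization follow from elementary finite-sample identities. Since the bounds hold for all positive sample sizes, rounding and boundary allocations need no separate treatment. Like the original proofs, ours do not address joint estimation of shape and scale or the PFS of adaptive policies. The latter can behave very differently from the static PFS (Li and Wan 2026).

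## A PROOFS OF THEORETICAL RESULTS

We use the following textbook facts about the distributions involved.

- Shapes add when independent gamma variables with a common scale are summed.
- If $G\sim\mathrm{Gamma}(a,1)$ and $H\sim\mathrm{Gamma}(c,1)$ are independent, then $G/(G+H)$ has the beta density $t^{a-1}(1-t)^{c-1}/B(a,c)$, with mean $a/(a+c)$ and variance $ac/((a+c)^2(a+c+1))$.
- The variance of $\log G$ is $\psi'(a)$. The function $\psi'$ is decreasing, and $\psi$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$.

*Proof of Theorem 1.* The argument of the logarithm in (1) is at most $1$ by the weighted AM–GM inequality. It is at least its first summand, which is at least $1-p_i$ because $p_b\le p_i$. Since $\alpha_b+\alpha_i\le1$, we get $0\le\rho_i^{\mathtt{NP}}(\alpha;\nu)\le-\log(1-p_i(\nu))$ for every $\alpha$. Take the minimum over $i\ne b_\nu$, and note that $\max_jp_j(\nu)\to0$. □

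*Proof of Theorem 2.* Fix $i\ne b$. The MLE of $\theta_j$ is the sample mean divided by $\kappa_j$. Hence $\beta_{b,T}=\beta_bG/a$ and $\beta_{i,T}=\beta_iH/c$, with $G$ and $H$ as above. The beta variable $U=G/(G+H)$ has mean $m=a/(a+c)$, and

$$P_{i,T}=\mathrm P(U>u),\qquad u=\frac{a/\beta_b}{a/\beta_b+c/\beta_i}\ge m.$$

Let $h(t)=t^a(1-t)^c$. Since $-h'(t)=(a+c)(t-m)\,t^{a-1}(1-t)^{c-1}$ and $h(1)=0$,

$$\mathrm E[U-m;\,U>t]=\frac{h(t)}{(a+c)B(a,c)},\qquad0<t<1.\tag{9}$$

With $x$ as in (5) for $w=n$, we have $u/m=x/\beta_b$ and $(1-u)/(1-m)=x/\beta_i$. Also $ax/\beta_b+cx/\beta_i=a+c$, so only the logarithmic terms of (5) survive. Therefore

$$\frac{h(u)}{h(m)}=\Big(\frac x{\beta_b}\Big)^a\Big(\frac x{\beta_i}\Big)^c=e^{-\rho_i^\theta(n)}.$$

Put $W=\max\{U-m,0\}$. Comparing (9) at $t=u$ and at $t=m$ gives

$$\mathrm E[W;\,U>u]=e^{-\rho_i^\theta(n)}\,\mathrm E[W].\tag{10}$$

As $W$ is a nondecreasing function of $U$ and is at most $1$, we have $0<\mathrm E[W]\le\mathrm E[W\mid U>u]\le1$. Dividing (10) by this conditional mean yields

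$$\mathrm E[W]\,e^{-\rho_i^\theta(n)}\le\mathrm P(U>u)\le e^{-\rho_i^\theta(n)}.$$

Finally, $\mathrm E[W]=\frac12\mathrm E|U-m|\ge\frac12\mathrm{Var}(U)$ because $|U-m|\le1$. This proves (6). Since $1\le n_b,n_i\le T$, the prefactor in (6) is at least a positive constant times $T^{-3}$, and (4) gives the limit. □

*Proof of Theorem 3.* Fix $i\ne b$. Replace each observation $X$ of system $j\in\{b,i\}$ by $Y=\log(X/\theta_j)$, which has density $\exp(\kappa_jy-e^y)/\Gamma(\kappa_j)$. The MLE of $\kappa_j$ is $\psi^{-1}(\bar Y^{(j)})$, where $\bar Y^{(j)}$ is the sample mean for system $j$. List the values as $Y_1,\dots,Y_N$, with those of system $i$ first, and let $\bar Y$ be their overall mean. Then $\beta_{b,T}>\beta_{i,T}$ exactly when

$$S:=\sum_{s=1}^{n_i}(Y_s-\bar Y)=\frac{n_bn_i}{N}\big(\bar Y^{(i)}-\bar Y^{(b)}\big)>0.$$

Let $\mathrm Q$ be the law under which all $N$ values are i.i.d. with the pooled shape $\bar\kappa=(n_b\kappa_b+n_i\kappa_i)/N$. In (7) with $w=n$, we have $1/x=\bar\kappa$, so the terms containing $\psi$ cancel and

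$$J:=\rho_i^\kappa(n)=n_b\log\Gamma(\kappa_b)+n_i\log\Gamma(\kappa_i)-N\log\Gamma(\bar\kappa).$$

The log-likelihood ratio of $\mathrm P$ to $\mathrm Q$ is $n_b(\kappa_b-\bar\kappa)\bar Y^{(b)}+n_i(\kappa_i-\bar\kappa)\bar Y^{(i)}-J=-\delta S-J$. Hence

$$P_{i,T}=e^{-J}\,\mathrm E_{\mathrm Q}[e^{-\delta S};\,S>0],\tag{11}$$

which gives the upper bound in (8).

For the lower bound, read indices modulo $N$ and consider the $N$ rotated sums $S_r=\sum_{s=r+1}^{r+n_i}(Y_s-\bar Y)$. Under $\mathrm Q$, each has the same continuous law as $S$, so almost surely none is zero. They add up to zero, so $S_{r-1}<0<S_r$ for some $r$. For that $r$,

$$0<S_r<S_r-S_{r-1}=Y_{r+n_i}-Y_r\le R:=\max_sY_s-\min_sY_s.$$

Summing over the rotations and applying Jensen's inequality, we obtain

$$N\,\mathrm E_{\mathrm Q}[e^{-\delta S};\,S>0]=\mathrm E_{\mathrm Q}\Big[\sum_re^{-\delta S_r}\mathbb 1\{S_r>0\}\Big]\ge\mathrm E_{\mathrm Q}[e^{-\delta R}]\ge e^{-\delta\,\mathrm E_{\mathrm Q}[R]}.$$

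Since $R^2\le2\sum_s(Y_s-\mathrm E_{\mathrm Q}[Y_1])^2$, we have $\mathrm E_{\mathrm Q}[R]\le\sqrt{2N\psi'(\bar\kappa)}\le\sqrt{2N\psi'(\kappa_i)}$. This proves (8). The logarithm of its prefactor is $O(\sqrt T)$, and (4) gives the limit. □
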